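\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,geometry,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{condition}{Condition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\setlist[enumerate]{label=(\roman*)}

\newcommand{\pr}{\operatorname{\mathsf P}}
\newcommand{\ex}{\operatorname{\mathsf E}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\tr}{\intercal}
\newcommand{\Eta}{\mathbf H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cC}{\mathcal C}
\newcommand{\bX}{\bm X}
\newcommand{\bx}{\bm x}
\newcommand{\bV}{\bm V}
\newcommand{\bv}{\bm v}
\newcommand{\bb}{\bm b}
\newcommand{\bbeta}{\bm\beta}
\newcommand{\bmeta}{\bm\eta}
\newcommand{\bl}{\bm\lambda}
\newcommand{\ad}{\alpha_\dagger}
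\newcommand{\bd}{\bm\beta_\dagger}
\newcommand{\ed}{\bm\eta_\dagger}
\newcommand{\eps}{\varepsilon}

\title{Limits of unrestricted conditional maximum likelihood estimation for a Fr\'echet regression model with unknown endpoint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Fr\'echet regression with log-linear scale, the conditional maximum likelihood estimator is known to be consistent on the whole parameter space, without moment conditions on the covariates. We determine what remains of this when the lower endpoint of the response is estimated too, in an identifiable model with an intercept and $d\ge1$ further covariates. The extreme value index must then be capped, and no compactification or block size brings the capped problem under Wald's theorem. For covariates with a finite logarithmic moment, consistency is decided by the least relative entropy of a reweighting of the sample that preserves the covariate mean and gives a prescribed weight to the smallest response. We obtain a necessary and sufficient condition for consistency under all fixed caps, and a sharp threshold for growing caps. A finite first moment suffices for fixed caps. For one covariate that is bounded above and has a positive coefficient, it is also necessary for strong consistency, even on a compact neighborhood of the true parameter. Under the largest cap that keeps the likelihood bounded, the estimator is inconsistent for every integrable, absolutely continuous design once the tail parameter is below $\exp(\gamma-\omega_d)$, where $\gamma$ is Euler's constant and $\omega_de^{\omega_d}=d/e$. This constant is optimal.
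\end{abstract}

\section{Introduction}

Regression models for block maxima let the parameters of a Generalized Extreme Value (GEV) distribution vary with covariates, and they are usually fitted by maximum likelihood. The support of the distribution moves with the parameters, and the likelihood is unbounded. The theory of the resulting estimators therefore restricts the parameter, and often the covariates as well. One would like to know which of these restrictions are needed.

Without covariates, the local maximum likelihood estimator is consistent for shapes above $-1$ \citep{Dombry} and asymptotically normal for shapes above $-1/2$ \citep{BS}. \citet{ZS} showed that the profile likelihood of $n$ observations is finite for positive shapes below $n-1$ and infinite for shapes above $n-1$. The cause is a spike at the smallest observation, as in the three-parameter lognormal model of \citet{Hill}. For GEV regression, \citet{BSS} proved strong consistency of the conditional maximum likelihood estimator (CMLE) when the parameter space and the covariate space are compact. \citet{RS} removed both restrictions for the Fr\'echet model with log-linear scale, whose support is fixed. They compactify the parameter space and apply the argument of \citet{Wald} to blocks of observations, a device that also appears in \citet{KW} and \citet{Perlman}. They propose extending this approach to families with parameter-dependent support.

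This paper examines the smallest such extension. Let $(Y_i,\bX_i)$, $i\ge1$, be independent and identically distributed, with $\bX_i=(1,\bV_i^\tr)^\tr\in\R^p$, $p=d+1\ge2$, and
\begin{equation}\label{eq:model}
\pr(Y_i\le y\mid\bX_i=\bx)=\exp\left[-\left(\frac{y-\mu}{\exp(\bbeta^\tr\bx)}\right)^{-\alpha}\right],\qquad y>\mu .
\end{equation}
The parameter is $\bmeta=(\mu,\alpha,\bbeta)\in\Eta:=\R\times\R_{>0}\times\R^p$. This is a GEV regression with extreme value index $\xi=1/\alpha$, log-linear scale and a common lower endpoint $\mu$. Fixing $\mu=0$ gives the model of \citet{RS}.

Our main result describes the CMLE under an upper bound $\xi\le t$, which we call a \emph{cap}. It involves a function $I_n$ that depends only on the covariates and on which observation has the smallest response. Suppose that the model is identifiable and that $\ex\ln\|\bX\|<\infty$. Then the CMLE is consistent under all fixed caps that admit the true parameter if and only if $I_n(t)\to0$ for all $t$. Under caps $t_n\to\infty$, it is consistent or not according to whether $I_n(t_n)-\ln t_n$ has a limit below or above $\ln\ad-\gamma$, where $\ad$ is the true tail parameter. The case of equality is left open. Evaluating $I_n$ produces several effects that are due to the covariates. A covariate with infinite mean can destroy consistency even on a compact parameter set, and a heavier tail on its opposite side can restore consistency under every fixed cap. Under the largest usable cap, some designs with one covariate fail for every $\ad$ and others for none.

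Section~\ref{sec:model} defines $I_n$ and finds where the likelihood is bounded. Section~\ref{sec:wald} shows that Wald's theorem for blocks cannot be applied. Section~\ref{sec:cons} contains the consistency criteria, and Section~\ref{sec:design} evaluates them for classes of designs. Section~\ref{sec:concl} concludes. The proofs are in Appendices~\ref{app:model} to~\ref{app:design}.

A dagger indicates a true value, $\gamma$ is the Euler--Mascheroni constant, and $\|\cdot\|$ is the Euclidean norm, so that $\|\bX\|\ge1$. An asterisk stands for the index of the smallest of $Y_1,\ldots,Y_n$, which is almost surely unique. Thus $(Y_*,\bX_*)$ depends on $n$. Sample means are written $\bar\bX_n$ and $\bar\bV_n$. When $d=1$, we write $V_{\min}$ and $V_{\max}$ for the sample extremes and call the second coordinate of $\bd$ the \emph{slope}.

\section{Shifted Fr\'echet Regression Model and Conditional Maximum Likelihood Estimator}\label{sec:model}

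\subsection{The Model and the Objective Function}

The problem is equivariant under translations of the response, so we take $\mu_\dagger=0$. The data then come from the model of \citet{RS}:
\[
\ln Y_i=\bd^\tr\bX_i+\eps_i,\qquad \eps_i=G_i/\ad,
\]
with $G_i$ standard Gumbel and independent of $\bX_i$. Following that paper, we take densities with respect to $dy/y$ and put $g(u)=u-e^u$, so that $g(u)\le-\max(1,|u|)$. The objective function is
\begin{equation}\label{eq:m}
m(\bmeta\mid y,\bx)=\ln\frac{y}{y-\mu}+\ln\alpha+g\bigl(\alpha\{\bbeta^\tr\bx-\ln(y-\mu)\}\bigr)
\end{equation}
for $y>\mu$, and $-\infty$ otherwise. It is continuous in $\bmeta$ as a map into $[-\infty,\infty)$. Let $M_n(\bmeta)=n^{-1}\sum_{i=1}^nm(\bmeta\mid Y_i,\bX_i)$. By the law of large numbers, almost surely,
\[
M_n(\ed)\to M_\dagger:=\ln\ad-\gamma-1 .
\]
The capped parameter space and the profile in the extreme value index are
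\[
\Eta(t):=\{\bmeta\in\Eta:1/\alpha\le t\},\qquad S_n(\xi):=\sup_{\mu,\bbeta}M_n(\mu,1/\xi,\bbeta).
\]
We call the CMLE on a sequence of sets \emph{strongly consistent} if, almost surely, $M_n$ attains its supremum on the $n$th set for all large $n$ and every sequence of maximizers converges to $\ed$.

\subsection{Conditions on the Covariates}

The first condition is the identifiability condition of \citet{RS}. It is in force throughout the paper. The second is assumed only where stated.

\begin{condition}\label{c:id}
$\pr(\bb^\tr\bX=0)<1$ for every nonzero $\bb\in\R^p$.
\end{condition}

\begin{condition}\label{c:log}
$\ex\ln\|\bX\|<\infty$.
\end{condition}

\subsection{Boundedness of the Likelihood}

Consider the reweightings of the sample that preserve the covariate mean, and their relative entropy with respect to uniform weights:
\[
\Lambda_n:=\Bigl\{\bl\in[0,1]^n:\sum_{i=1}^n\lambda_i\bX_i=\bar\bX_n\Bigr\},\qquad
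D(\bl):=\sum_{i=1}^n\lambda_i\ln(n\lambda_i).
\]
The weights sum to one because of the intercept. Minimizing $D$ under linear constraints is the classical problem of exponential tilting \citep{Csiszar}. For $t\ge0$, define
\begin{equation}\label{eq:I}
I_n(t):=\min\{D(\bl):\bl\in\Lambda_n,\ n\lambda_*\ge1+t\},\qquad
\kappa_n:=\max_{\bl\in\Lambda_n}n\lambda_*-1,
\end{equation}
with $\min\emptyset=\infty$. So $I_n(t)$ is the cost of counting the smallest response $t$ extra times without moving the covariate mean. It is the value of a convex program, and $\kappa_n$ is the value of a linear program.

\begin{lemma}[Properties of the cost]\label{l:I}
\leavevmode
\begin{enumerate}
\item $I_n(t)\le\ln n$ for $t\le\kappa_n$, and $I_n(t)=\infty$ for $t>\kappa_n$. For $0<s\le t$,
\begin{equation}\label{eq:convex}
I_n(s)\le(s/t)\,I_n(t).
\end{equation}
\item We have
\begin{equation}\label{eq:LP}
\kappa_n=\min\Bigl\{\sum_{j\ne*}\bb^\tr\bX_j:\ \bb^\tr\bX_*=1,\ \bb^\tr\bX_j\ge0\text{ for all }j\Bigr\}.
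\end{equation}
If $\bb$ attains this minimum and $\bl\in\Lambda_n$ maximizes $\lambda_*$, then $\lambda_j\bb^\tr\bX_j=0$ for all $j\ne*$.
\item If $d=1$ and $V_*<\bar V_n$, then
\begin{equation}\label{eq:scalar}
\frac{1+\kappa_n}{n}=\frac{V_{\max}-\bar V_n}{V_{\max}-V_*},
\end{equation}
and a maximizing $\bl$ puts all weight other than $\lambda_*$ on indices with $V_j=V_{\max}$.
\end{enumerate}
\end{lemma}

\begin{proposition}[Finite profile]\label{p:finite}
Almost surely, for every $n\ge1$ and $\xi>0$, we have $S_n(\xi)<\infty$ if and only if $\xi\le\kappa_n$.
\end{proposition}

Since $\kappa_n\le n-1$, the likelihood is always unbounded on $\Eta$, and $\kappa_n$ is the largest usable cap. Without covariates it would equal $n-1$, the bound of \citet{ZS}. With covariates it can be arbitrarily close to zero at any sample size.

\section{The Limits of Wald's Consistency Theorem}\label{sec:wald}

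Theorem~3.1 of \citet{RS} embeds a parameter set $\Theta^\circ$ in a metric space $\Theta$ and extends the average objective function of a block of $k$ observations to $\Theta$. One of its hypotheses is that every point of $\Theta$ has a ball on which the supremum of this extension has an integrable positive part. We say that the theorem \emph{applies globally with block size $k$} if its hypotheses hold for some compact $\Theta$ and some extension.

\begin{proposition}[No compactification suffices]\label{p:wald}
In each of the following cases, the likelihood of $k$ observations is unbounded on $\Theta^\circ$ with positive probability, and the theorem does not apply globally with block size $k$.
\begin{enumerate}
\item The endpoint is known, $\Theta^\circ=\{0\}\times\R_{>0}\times\R^p$, and $k\le p$.
\item The endpoint is unknown, $\Theta^\circ\supseteq\R\times\{\alpha\}\times\R^p$ for some $\alpha>0$, and $k$ is arbitrary.
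\item The data follow, and are fitted by, a GEV regression with linear location, log-linear scale and a constant positive shape, known or not. The regression coefficients are unrestricted, and $k$ is arbitrary.
\end{enumerate}
\end{proposition}

Part~(i) shows that the block size $p+1$ used by \citet{RS} is the smallest possible. It also rules out a possibility that they leave open, namely that another compactification works with Wald's original theorem, where $k=1$. Parts~(ii) and~(iii) show that their method does not extend to these models with moving support. The next section therefore works with the whole sample at once.

\section{Consistency}\label{sec:cons}

\subsection{The Profile in the Extreme Value Index}

For large $\xi$, the profile is close to $I_n(\xi)-\ln\xi-1$. This requires no moment condition.

\begin{proposition}[Profile and cost]\label{p:profile}
There are a constant $C$, depending only on $\ad$, and random variables $\Phi_n\to0$ almost surely, such that the following holds almost surely for all large $n$. For every $\xi\in(0,\kappa_n]$,
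\begin{equation}\label{eq:upper}
S_n(\xi)\le I_n(\xi)-\ln\xi-1+\frac C\xi\{1+I_n(\xi)\}+\Phi_n ,
\end{equation}
and for every $\xi\in(C,\kappa_n]$,
\begin{equation}\label{eq:lower}
S_n(\xi)\ge I_n(\xi)-\ln\xi-1-\frac C\xi\{1+I_n(\xi)\}.
\end{equation}
\end{proposition}

The next result covers bounded $\xi$. The set $\Eta(K)$ is not compact in any of the three parameters, and its closure contains the Gumbel regressions obtained as $\mu\to-\infty$ and $\alpha\to\infty$ together.

\begin{proposition}[Bounded index]\label{p:bounded}
Assume Condition~\ref{c:log}. Almost surely, the following hold for every $K\ge1/\ad$.
\begin{enumerate}
\item There is a constant $C_K$ such that $\sup_{\Eta(K)}M_n\le C_K\{1+I_n(4K)\}$ for all large $n$.
\item Along any subsequence on which $I_n(t)\to0$ for every $t>0$, we have $\sup_{\Eta(K)}M_n\to M_\dagger$ and, for every neighborhood $U$ of $\ed$,
\[
\limsup_n\ \sup_{\Eta(K)\setminus U}M_n<M_\dagger .
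\]
\end{enumerate}
\end{proposition}

\subsection{Consistency of the CMLE}

\begin{theorem}[Fixed caps]\label{t:fixed}
Assume Conditions~\ref{c:id} and~\ref{c:log}. Almost surely, the following two statements are equivalent.
\begin{enumerate}[label=(\alph*)]
\item $I_n(t)\to0$ for every $t>0$.
\item For every $t\ge1/\ad$, the function $M_n$ attains its supremum on $\Eta(t)$ for all large $n$, and every sequence of maximizers converges to $\ed$.
\end{enumerate}
\end{theorem}

For caps $t_n$, a \emph{near-maximizer} is a sequence $\tilde\bmeta_n\in\Eta(t_n)$ with $M_n(\tilde\bmeta_n)\ge\sup_{\Eta(t_n)}M_n-o(1)$.

\begin{theorem}[Growing caps]\label{t:grow}
Assume Conditions~\ref{c:id} and~\ref{c:log}. Let the caps $t_n\to\infty$ be arbitrary, possibly depending on the data, and put
\[
\Delta_n:=I_n(t_n)-\ln t_n .
\]
Almost surely, the following hold along every subsequence on which $\Delta_n\to\Delta\in[-\infty,\infty]$.
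\begin{enumerate}
\item $\sup_{\Eta(t_n)}M_n\to\max(\ln\ad-\gamma,\ \Delta)-1$.
\item If $\Delta<\ln\ad-\gamma$, then the supremum is attained for all large $n$, and every near-maximizer converges to $\ed$.
\item If $\Delta>\ln\ad-\gamma$ and $t_n\le\kappa_n$, then the supremum is finite for all large $n$, and every near-maximizer has $\tilde\alpha_n\to0$.
\end{enumerate}
\end{theorem}

By passing to subsequences, the CMLE on $\Eta(t_n)$ is strongly consistent if $\limsup\Delta_n<\ln\ad-\gamma$ almost surely. The constant is the difference between $M_\dagger$ and the bound $-1$ on $g$.

\section{The Role of the Design}\label{sec:design}

\subsection{Heavy-Tailed Covariates}

\begin{theorem}[Sufficient moments]\label{t:moments}
The CMLE on $\Eta(t_n)$ is strongly consistent in each of the following cases.
\begin{enumerate}
\item $\ex\|\bX\|<\infty$, and $t_n=t\ge1/\ad$ is fixed.
\item $\ex\|\bX\|^r<\infty$ for some $r>1$, and $t_n=n^{1-1/r}$.
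\item $\bX$ is bounded, and $t_n=\theta\kappa_n$ for a fixed $\theta\in(0,1)$.
\end{enumerate}
\end{theorem}

The first moment in part~(i) cannot be weakened.

\begin{theorem}[One heavy-tailed covariate]\label{t:heavy}
Let $d=1$.
\begin{enumerate}
\item Let $V$ be bounded above, with $\ex|V|=\infty$, and let the slope be positive. Then $\liminf\kappa_n=0$ almost surely. For every compact neighborhood $\cK\subset\Eta$ of $\ed$, there is $\delta_0>0$ such that the event
\[
F_n:=\{\text{all maximizers of $M_n$ on $\cK$ are at distance more than $\delta_0$ from $\ed$}\}
\]
occurs infinitely often, almost surely. If $\pr(V<-v)=v^{-a}$ for $v\ge1$, with $0<a<1$, then also $\liminf\pr(F_n)>0$.
\item Let $V$ be bounded above, let the slope be negative, and assume Condition~\ref{c:log}. Then the CMLE on $\Eta(t)$ is strongly consistent for every $t\ge1/\ad$.
\item Let the slope be positive, and suppose that for some $a_-,a_+\in(0,\infty)$,
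\[
\pr(V<-v)=v^{-a_-+o(1)},\qquad\pr(V>v)=v^{-a_++o(1)},\qquad v\to\infty .
\]
If $1/a_--1/a_+<1$, then the CMLE on $\Eta(t)$ is strongly consistent for every $t\ge1/\ad$. If $1/a_--1/a_+>1$, then $\liminf\kappa_n=0$ almost surely.
\end{enumerate}
\end{theorem}

When $\liminf\kappa_n=0$, Proposition~\ref{p:finite} makes the likelihood unbounded for infinitely many $n$, even if $\alpha$ is known. The Pareto design in part~(i) gives a direct comparison with \citet{RS}. With the endpoint known, their Theorem~4.1 gives convergence in probability of the CMLE on the whole parameter space. With the endpoint estimated from the same data, convergence in probability fails on every compact neighborhood of $\ed$. Parts~(ii) and~(iii) show that moments alone do not decide the matter: the sign of the slope and the balance of the two tails both enter.

\subsection{The Largest Cap}

If $\ex\|\bX\|<\infty$, then $\kappa_n\to\infty$ almost surely by Theorem~\ref{t:moments}(i) and Proposition~\ref{p:finite}. We may then take $t_n=\kappa_n$, which excludes only those values of $\alpha$ at which the profile is infinite. Let $\omega_d>0$ solve $\omega_de^{\omega_d}=d/e$.

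\begin{theorem}[Largest cap]\label{t:largest}
Assume $\ex\|\bX\|<\infty$ and take $t_n=\kappa_n$.
\begin{enumerate}
\item If $\bV$ is absolutely continuous on $\R^d$ and $\ad<\exp(\gamma-\omega_d)$, then, almost surely, every near-maximizer has $\tilde\alpha_n\to0$.
\item If $\ad>\exp(\gamma-\omega_d)$, then there are a bounded, absolutely continuous $\bV$ and a vector $\bd$ for which the CMLE is strongly consistent.
\item Let $d=1$ and let the slope be positive. Let $v_-<v_+$ be the endpoints of the support of $V$, at least one of them finite, and put $c=(v_+-\ex V)/(v_+-v_-)$, read as $1$ if $v_+=\infty$ and as $0$ if $v_-=-\infty$. If $V$ has no atoms, define
\[
\alpha_c:=e^{\gamma}\left(\frac{1-c}{c}\right)^{1-c},\qquad\alpha_0:=\infty,\quad\alpha_1:=e^\gamma .
\]
Then the CMLE is strongly consistent if $\ad>\alpha_c$, and almost surely every near-maximizer has $\tilde\alpha_n\to0$ if $\ad<\alpha_c$. If instead $V$ is bounded and has an atom at $v_+$, then the CMLE is strongly consistent for every $\ad$.
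\end{enumerate}
\end{theorem}

For $d=1$, the constant in parts~(i) and~(ii) is about $1.35$. With a positive slope, a binary covariate gives consistency for every $\ad$, a uniform covariate has threshold $e^\gamma\approx1.78$, and the negative of an exponential variable gives inconsistency for every $\ad$. For bounded designs, Theorem~\ref{t:moments}(iii) repairs the failure by lowering the cap by any fixed fraction.

The covariate-free case is not our subject, but one point about the literature should be recorded. Theorem~1.1 in the arXiv version of \citet{ZS} states that the local estimator is global over $\xi<n-1$ for every true shape above $-1/2$. We do not use that statement. The proof of Theorem~\ref{t:grow} remains valid for $d=0$, where $t_n=n-1$ gives $\Delta=0$, so the statement needs a restriction on the true shape.

\section{Conclusion}\label{sec:concl}

Fr\'echet regression with a known endpoint needs no restriction on the parameter and no moments of the covariates, and Wald's theorem applies to blocks of $p+1$ observations. Estimating the endpoint removes all three properties. Under a logarithmic moment, the function $I_n$ determines what can be kept. It gives the exact condition for fixed caps, the threshold for growing caps and the largest usable cap, and it can be computed from the data.

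The analysis has limits. The model is exactly specified, the observations are independent, and the endpoint does not depend on the covariates. For GEV regression with a linear location, we have proved only the negative result in Proposition~\ref{p:wald}(iii). We have not decided the cases of equality in Theorems~\ref{t:grow}, \ref{t:heavy}(iii) and~\ref{t:largest}, nor whether Condition~\ref{c:log} can be dropped.

\appendix

\section{Proofs for Section~\ref{sec:model}}\label{app:model}

\begin{proof}[Proof of Lemma~\ref{l:I}]
\emph{Part~(i).} We have $0\le D\le\ln n$, and the constraint set in \eqref{eq:I} is nonempty exactly when $t\le\kappa_n$. Let $\bl$ attain $I_n(t)$, and mix it with the uniform weights in the proportions $s/t$ and $1-s/t$. The mixture is feasible for $I_n(s)$. Since $D$ is convex and vanishes at the uniform weights, \eqref{eq:convex} follows.

\emph{Part~(ii).} By linear programming duality, $\max_{\Lambda_n}\lambda_*$ is the minimum of $\bb^\tr\bar\bX_n$ subject to $\bb^\tr\bX_i\ge\one\{i=*\}$ for all $i$. Rescaling shows that a minimizer has $\bb^\tr\bX_*=1$, which gives \eqref{eq:LP}. For an optimal pair,
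\[
\lambda_*=\bb^\tr\bar\bX_n=\lambda_*+\sum_{j\ne*}\lambda_j\bb^\tr\bX_j,
\]
and the terms of the last sum are nonnegative.

\emph{Part~(iii).} Every $\bl\in\Lambda_n$ satisfies $\bar V_n\le\lambda_*V_*+(1-\lambda_*)V_{\max}$. Equality holds exactly when the remaining weight is on $V_{\max}$. This can be arranged because $V_*<\bar V_n\le V_{\max}$.
\end{proof}

If $\mu\ge Y_*$, then $M_n=-\infty$. If $\mu\le0$, then \eqref{eq:m} gives
\begin{equation}\label{eq:neg}
M_n(\bmeta)\le\ln\alpha-1 .
\end{equation}
For any $\mu<Y_*$, write $\xi=1/\alpha$ and
\[
\varphi_i:=-\ln(1-\mu/Y_i),\qquad
u_i:=\alpha\{(\bbeta-\bd)^\tr\bX_i-\eps_i+\varphi_i\},\qquad
\bar g:=\frac1n\sum_{i=1}^ng(u_i).
\]
Then
\begin{equation}\label{eq:decomp}
M_n(\bmeta)=\frac1n\sum_{i=1}^n\varphi_i+\ln\alpha+\bar g .
\end{equation}
Now let $0\le\mu<Y_*$. As $\mu$ runs through this interval, $\varphi_*$ runs through $[0,\infty)$. The other $\varphi_j$ stay bounded:
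\[
0\le\varphi_j\le\phi(\tau_j),\qquad\tau_j:=\ln(Y_j/Y_*),\qquad\phi(\tau):=-\ln(1-e^{-\tau}),\qquad j\ne* .
\]
Put $w_i:=\eps_i-\varphi_i\one\{i\ne*\}$.

\begin{lemma}[Duality]\label{l:dual}
For $0\le\mu<Y_*$, $\alpha>0$, $\bbeta\in\R^p$ and $\bl\in\Lambda_n$,
\begin{equation}\label{eq:dual}
\frac{n\lambda_*-1}{n}\,\varphi_*\le\xi\{D(\bl)-1-\bar g\}+\sum_{i=1}^n\Bigl(\lambda_i-\frac1n\Bigr)w_i .
\end{equation}
Moreover,
\begin{multline}\label{eq:dualeq}
\sup_{\bbeta}M_n(\bmeta)=\frac1n\sum_{j\ne*}\varphi_j-\ln\xi-1\\
+\min_{\bl\in\Lambda_n}\Bigl\{D(\bl)+\frac1\xi\sum_{i=1}^n\Bigl(\lambda_i-\frac1n\Bigr)w_i+\frac{\varphi_*}{n\xi}(1+\xi-n\lambda_*)\Bigr\}.
\end{multline}
\end{lemma}

\begin{proof}
For $z\ge0$, Young's inequality reads $(z-1)u\le z\ln z-z-g(u)$, with equality if $z=e^u$. Take $z=n\lambda_i$ and $u=u_i$, and average:
\[
\sum_i(\lambda_i-1/n)u_i\le D(\bl)-1-\bar g .
\]
Since $\sum_i(\lambda_i-1/n)\bX_i=\bm0$, the left side equals $\alpha(\lambda_*-1/n)\varphi_*-\alpha\sum_i(\lambda_i-1/n)w_i$. This proves \eqref{eq:dual}. With \eqref{eq:decomp}, it also proves the inequality $\le$ in \eqref{eq:dualeq}.

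As $\bbeta$ varies, $(u_1,\ldots,u_n)$ runs through an affine subspace of $\R^n$. Since $g(u)\le-|u|$, the function $\bar g$ attains its maximum there. At the maximum, $\sum_i(1-e^{u_i})\bX_i=\bm0$. Hence the weights $\lambda_i=e^{u_i}/n$ belong to $\Lambda_n$, and they give equality in Young's inequality.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:finite}]
By \eqref{eq:neg}, only $0\le\mu<Y_*$ matters. Fix the sample and $\xi$. All terms of \eqref{eq:dualeq} except the last are bounded, uniformly in $\mu$ and $\bl$. Therefore
\[
\sup_{\bbeta}M_n=\frac{\varphi_*}{n\xi}(\xi-\kappa_n)+O(1).
\]
This is bounded above over $\varphi_*\in[0,\infty)$ if and only if $\xi\le\kappa_n$.
\end{proof}

\section{Proofs for Section~\ref{sec:wald}}

\begin{proof}[Proof of Proposition~\ref{p:wald}]
If the theorem applies globally, then $\Theta$ is covered by finitely many balls, on each of which the supremum of the block average is almost surely less than $\infty$. So it suffices to show that the block likelihood is unbounded with positive probability.

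\emph{Part~(i).} By Condition~\ref{c:id} and induction, $\bX_1,\ldots,\bX_k$ are linearly independent with positive probability. Some $\bbeta$ then solves $\bbeta^\tr\bX_i=\ln Y_i$ for all $i\le k$, and $M_k(0,\alpha,\bbeta)=\ln\alpha-1$ is unbounded in $\alpha$.

\emph{Part~(ii).} The support of $\bX$ contains two distinct points $\bx_0,\bx_1$. They are linearly independent because both have first coordinate one. Given $\delta>0$, choose $\bb$ with $\bb^\tr\bx_0=1$ and $\bb^\tr\bx_1=\delta$. With positive probability, $\bb^\tr\bX_1>1/2$ and $0<\bb^\tr\bX_j<2\delta$ for $2\le j\le k$. Given the covariates, $Y_1$ is the smallest response with positive probability, because the upper tails are unbounded. On the resulting event, \eqref{eq:LP} gives $\kappa_k\le4k\delta$. Take $4k\delta<1/\alpha$ and apply Proposition~\ref{p:finite}.

\emph{Part~(iii).} Let $\xi>0$ be an admissible shape. The argument of part~(ii) gives an event of positive probability on which $*=1$ and $\kappa_k<\xi$. Let $\bb$ attain \eqref{eq:LP}. Fit the constant location $Y_1$ and the scales $\sigma_i=\exp(-z\bb^\tr\bX_i)\le1$, with $z>0$. The $i$th log-density is
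\[
-\ln\sigma_i-(1+1/\xi)\ln q_i-q_i^{-1/\xi},\qquad q_i:=1+\xi(Y_i-Y_1)/\sigma_i .
\]
For $i=1$ it equals $z-1$. For $i\ge2$ we have $1\le q_i\le\{1+\xi(Y_i-Y_1)\}/\sigma_i$, so it is at least $\xi^{-1}\ln\sigma_i-O(1)$ as $z\to\infty$. The sum is at least $z(1-\kappa_k/\xi)-O(1)$, which tends to infinity.
\end{proof}

\section{Proofs for Section~\ref{sec:cons}}

The first lemma controls every observation except the smallest. Put
\[
\Phi_n:=\frac1n\sum_{j\ne*}\phi(\tau_j).
\]

\begin{lemma}[Spacings]\label{l:spacings}
Almost surely, $Y_*\to0$ and $\Phi_n\to0$. There is a constant $C$, depending only on $\ad$, such that almost surely, for all large $n$, all $\mu\in[0,Y_*)$ and all probability vectors $\bl$,
\begin{equation}\label{eq:DV}
\Bigl|\sum_{i=1}^n\Bigl(\lambda_i-\frac1n\Bigr)w_i\Bigr|\le C\{1+D(\bl)\}.
\end{equation}
\end{lemma}

\begin{proof}
Let $F$ be the distribution function of $T_i=\ln Y_i$. It is positive everywhere, so $T_*\to-\infty$ almost surely. It has a density bounded by $\ad$, because $T_i$ has the independent summand $G_i/\ad$. Hence
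\[
\pr\Bigl(\min_{i<j\le n}|T_i-T_j|<n^{-4}\Bigr)\le\ad n^{-2}.
\]
By the Dvoretzky--Kiefer--Wolfowitz inequality and the Borel--Cantelli lemma, almost surely for all large $n$, all $\tau_j$ are at least $n^{-4}$ and the empirical distribution function of the $T_i$ is uniformly within $n^{-1/3}$ of $F$. Thus $\nu_n(\tau):=n^{-1}\#\{j\ne*:\tau_j\le\tau\}$ vanishes for $\tau<n^{-4}$ and is at most $F(T_*+\tau)-F(T_*)+2n^{-1/3}$.

Let $\psi(\tau):=e^{\phi(\tau)/13}-1=(1-e^{-\tau})^{-1/13}-1$, which decreases to zero. Then
\[
\frac1n\sum_{j\ne*}\psi(\tau_j)=\int_0^\infty\nu_n|\psi'|
\le\int_0^\infty\{F(T_*+\tau)-F(T_*)\}\,|\psi'(\tau)|\,d\tau+2n^{-1/3}\psi(n^{-4}).
\]
The last term is $O(n^{4/13-1/3})=o(1)$. The integrand tends to zero pointwise and is bounded by the integrable function $\ad\tau|\psi'(\tau)|$. So the average tends to zero. Since $\phi\le13\psi$, we get $\Phi_n\to0$.

Next, $|w_i|\le W_i:=|\eps_i|+\phi(\tau_i)\one\{i\ne*\}$. With $\sigma:=\min(\ad/4,1/26)$, we have
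\[
e^{\sigma W_i}\le e^{|G_i|/2}+1+\psi(\tau_i)\one\{i\ne*\}.
\]
Hence $n^{-1}\sum_ie^{\sigma W_i}\le A:=\ex e^{|G|/2}+2$ for all large $n$. Jensen's inequality gives
\[
\sigma\sum_i\lambda_iW_i-D(\bl)=\sum_{i:\lambda_i>0}\lambda_i\ln\frac{e^{\sigma W_i}}{n\lambda_i}\le\ln A .
\]
Apply this to $\bl$ and to the uniform weights, and add. The left side of \eqref{eq:DV} is at most $\{D(\bl)+2\ln A\}/\sigma$.
\end{proof}

Insert in \eqref{eq:dual} a vector $\bl$ that attains $I_n(t)$, and use \eqref{eq:DV}. Almost surely for all large $n$, all $t\in(0,\kappa_n]$ and all $\bmeta$ with $0\le\mu<Y_*$, we obtain
\begin{equation}\label{eq:key}
\frac{\varphi_*}{n}\le\frac\xi t\{I_n(t)-1-\bar g\}+\frac Ct\{1+I_n(t)\}.
\end{equation}
This bounds the gain from the spike by a fraction of the loss $|\bar g|$, plus terms that depend only on the cost.

\begin{proof}[Proof of Proposition~\ref{p:profile}]
For $\mu\le0$, the bound \eqref{eq:upper} follows from \eqref{eq:neg}. For $0\le\mu<Y_*$, insert \eqref{eq:key} with $t=\xi$ in \eqref{eq:decomp}. The terms $\bar g$ cancel, and \eqref{eq:upper} results.

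For the lower bound, let $\xi>C$. By \eqref{eq:dualeq} and \eqref{eq:DV}, with $z=\varphi_*/(n\xi)$,
\[
S_n(\xi)\ge-\ln\xi-1-\frac C\xi+\sup_{z\ge0}\ \min_{\bl\in\Lambda_n}\Bigl\{\Bigl(1-\frac C\xi\Bigr)D(\bl)+z(1+\xi-n\lambda_*)\Bigr\}.
\]
The expression in braces is continuous, convex in $\bl$ and affine in $z$, and $\Lambda_n$ is compact and convex. The minimax theorem \citep{Sion} allows the supremum and the minimum to be exchanged. Their value is then $(1-C/\xi)I_n(\xi)$.
\end{proof}

We use the following two uniform laws of large numbers \citep[Chapter~16]{Ferguson}. Let $f(\vartheta\mid z)\in[-\infty,\infty)$ be measurable in $z$ and continuous in $\vartheta$ on a compact metric space. If $f$ is bounded, its sample means converge to $\ex f$ uniformly in $\vartheta$, almost surely. If $f$ is bounded above by an integrable function of $z$, then $\ex f$ is upper-semicontinuous, and almost surely the limit superior of the supremum of the sample means is at most $\max_\vartheta\ex f$. The second statement is Wald's covering argument.

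\begin{proof}[Proof of Proposition~\ref{p:bounded}]
Take $n$ so large that $Y_*<1/2$. Only parameters with $\mu<Y_*$ need to be considered.

\emph{Step 1: coordinates that include the Gumbel limit.} Put
\[
s:=\frac{\alpha}{1-\mu},\qquad\bb:=\alpha\{\bbeta-\ln(1-\mu)\bm e_1\},\qquad h_\mu(y):=(1-\mu)\ln\frac{y-\mu}{1-\mu},
\]
with $\bm e_1$ the first unit vector, and let $h_{-\infty}(y):=y-1$. The argument of $g$ in \eqref{eq:m} equals $u=\bb^\tr\bx-sh_\mu(y)$. Define $k_\mu(y):=\ln\{yh_\mu'(y)\}$ for $-\infty\le\mu\le0$ and $k_\mu(y):=0$ for $\mu\ge0$. On $[-\infty,1/2]\times[0,\infty)\times\R^p$, let
\[
\tilde m(\mu,s,\bb\mid y,\bx):=k_\mu(y)+\ln s+g(u),
\]
with the value $-\infty$ if $s=0$ or $y\le\mu$. For each $y>0$, this is continuous into $[-\infty,\infty)$. Write $\tilde M_n$ for its sample mean.

For $\mu\le0$ we have $M_n=\tilde M_n$. For $\mu>0$ we have $\alpha\le s$, so \eqref{eq:decomp} gives $M_n\le\tilde M_n+\Phi_n+\varphi_*/n$. By \eqref{eq:key}, on $\Eta(K)$ and for every $t>0$,
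\begin{equation}\label{eq:compare}
M_n\le\tilde M_n+\Phi_n+\frac Kt|\bar g|+\frac{K+C}{t}\{1+I_n(t)\}.
\end{equation}

\emph{Step 2: an envelope.} We claim that $e^{k_\mu(y)}\le1+|h_\mu(y)|$. This is clear for $\mu\ge0$. For $\mu\le0$ and $y\le1$, we have $yh_\mu'(y)\le1$. For $\mu\le0$ and $y\ge1$, the function $h_\mu$ is concave with $h_\mu(1)=0$ and $h_\mu'(1)=1$, so $yh'_\mu(y)=(y-1)h'_\mu(y)+h'_\mu(y)\le h_\mu(y)+1$.

Let $N:=\|(s,\bb)\|$. Since $\|\bx\|\ge1$, the claim yields
\[
se^{k_\mu(y)}\le s+\|\bb\|\|\bx\|+|u|\le(1+2N)\,\|\bx\|\,(1+|u|).
\]
As $\ln(1+|u|)\le1+|u|/2\le1-g(u)/2$, we obtain
\begin{equation}\label{eq:envelope}
\tilde m\le1+\ln(1+2N)+\ln\|\bx\|+g(u)/2 .
\end{equation}

\emph{Step 3: coercivity.} Consider $\one\{y\ge1\}\min(1,|u|)$ on the compact set where $\mu\in[-\infty,1/2]$, $s\ge0$ and $N=1$. It is bounded and continuous in the parameter. Its expectation is positive. For $s>0$, this holds because $h_\mu$ is strictly increasing and $Y$ has a positive conditional density. For $s=0$, it follows from Condition~\ref{c:id}. Let $2\rho>0$ be the minimum of this expectation. By the uniform law of large numbers and the homogeneity of $u$ in $(s,\bb)$, almost surely for all large $n$ and all $\bmeta$ with $\mu<Y_*$,
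\begin{equation}\label{eq:coercive}
|\bar g|\ge\frac1n\sum_{i=1}^n|u_i|\ge\rho N .
\end{equation}

\emph{Step 4: part~(i), and reduction to a compact set.} Combine \eqref{eq:envelope}, \eqref{eq:coercive} and \eqref{eq:compare} with $t=4K$. For all large $n$, on $\Eta(K)$,
\begin{equation}\label{eq:global}
M_n\le3+\ex\ln\|\bX\|+\ln\Bigl(1+\frac{2|\bar g|}{\rho}\Bigr)-\frac{|\bar g|}{4}+\frac{K+C}{4K}\{1+I_n(4K)\}.
\end{equation}
The two terms in $|\bar g|$ have a sum that is bounded above, which proves part~(i).

Now work along a subsequence as in part~(ii). By \eqref{eq:global} and \eqref{eq:coercive}, there is an integer $R$ such that, for large $n$, every $\bmeta\in\Eta(K)$ with $M_n(\bmeta)\ge M_\dagger-1$ has $|\bar g|\le R$ and $N\le R$. In \eqref{eq:compare}, let first $n$ and then $t$ tend to infinity. It follows that $M_n\le\tilde M_n+o(1)$, uniformly over these $\bmeta$. Their new coordinates lie in the compact set
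\[
\cC_R:=\{(\mu,s,\bb):\mu\in[-\infty,1/2],\ s\ge0,\ N\le R\}.
\]

\emph{Step 5: the limit criterion.} On $\cC_R$, the function $\tilde m$ has an integrable upper bound, by \eqref{eq:envelope} and Condition~\ref{c:log}. We show that $\ex\tilde m<M_\dagger$, except at the true parameter, where equality holds.
\begin{itemize}
\item If $s=0$ or $\mu>0$, then $\tilde m=-\infty$ with positive probability, so $\ex\tilde m=-\infty$.
\item If $s>0$ and $-\infty\le\mu<0$, then $e^{\tilde m}/y$ is the derivative of $\exp(-e^u)$ with respect to $y$. Since $h_\mu(0)$ is finite, its integral over $(0,\infty)$ is less than one. Jensen's inequality gives $\ex\tilde m-M_\dagger\le\ln\ex\exp\{\tilde m-m(\ed\mid Y,\bX)\}<0$.
\item If $s>0$ and $\mu=0$, then $\tilde m$ is the objective function with known endpoint. Under Condition~\ref{c:id}, its expectation is uniquely maximized at $(\ad,\bd)$ \citep[Lemma~2.2]{RS}.
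\end{itemize}
A small open ball $U$ around $\ed$ corresponds to an open set in the new coordinates. Apply Wald's covering argument to $\cC_R$ and to $\cC_R$ minus that set. With Step~4, this gives
\[
\limsup_n\sup_{\Eta(K)}M_n\le M_\dagger,\qquad\limsup_n\sup_{\Eta(K)\setminus U}M_n<M_\dagger .
\]
Since $M_n(\ed)\to M_\dagger$, part~(ii) follows. Countably many $R$ and $U$ suffice, so the exceptional null set depends neither on $K$ nor on the subsequence.
\end{proof}

Both theorems use the following consequence of \eqref{eq:lower}, Proposition~\ref{p:bounded}(i) and \eqref{eq:convex}. For each $K\ge1/\ad$, there is a constant $C'$ such that, almost surely for all large $n$ and all $t$ with $\max(C,4K)<t\le\kappa_n$,
\begin{equation}\label{eq:gap}
S_n(t)-\sup_{\Eta(K)}M_n\ge\Bigl(1-\frac{C'}t\Bigr)I_n(t)-\ln t-C' .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{t:fixed}]
Assume (a), and let $U$ be a compact neighborhood of $\ed$. By Proposition~\ref{p:bounded}(ii), the supremum of $M_n$ over $\Eta(t)\setminus U$ is less than $M_n(\ed)$ for large $n$. The continuous function $M_n$ therefore attains its supremum over $\Eta(t)$, and does so only in $U$. This gives (b).

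If (a) fails, then $I_n(t_0)\ge\delta>0$ along a subsequence, for some $t_0$. By \eqref{eq:convex}, $I_n(t)\ge t\delta/t_0$ for $t\ge t_0$. Take $K=2/\ad$, and fix $t>\max(C,C',4K,t_0)$ such that $(t-C')\delta/t_0-\ln t-C'>0$. For large $n$ in the subsequence there are two cases. If $t>\kappa_n$, then $M_n$ is unbounded on $\Eta(t)$. Otherwise \eqref{eq:gap} shows that every maximizer on $\Eta(t)$ has $\alpha<\ad/2$. So (b) fails.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:grow}]
\emph{Case 1: $\Delta<\infty$.} Then $t_n\le\kappa_n$ for large $n$, and $q_n:=I_n(t_n)/t_n\to0$. By \eqref{eq:convex}, $I_n(\xi)\le\xi q_n$ for $\xi\le t_n$. In particular, Proposition~\ref{p:bounded}(ii) applies for every $K$.

Fix $K\ge1/\ad$ with $C/K-\ln K<\ln\ad-\gamma$. For $K\le\xi\le t_n$, the bound \eqref{eq:upper} gives
\[
S_n(\xi)\le\Bigl(\xi q_n-\ln\xi+\frac C\xi\Bigr)-1+Cq_n+\Phi_n .
\]
The expression in parentheses is convex in $\xi$, so it is largest at $K$ or at $t_n$. Hence
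\[
\limsup_n\sup_{K\le\xi\le t_n}S_n(\xi)\le\max(C/K-\ln K,\ \Delta)-1 .
\]
On the other hand, \eqref{eq:lower} gives $S_n(t_n)\ge\Delta_n-1-o(1)$. Together with $\sup_{\Eta(K)}M_n\to M_\dagger$, this proves (i).

If $\Delta<\ln\ad-\gamma$, the range $K\le\xi\le t_n$ stays below $M_\dagger$ by a fixed amount. Then (ii) follows from Proposition~\ref{p:bounded}(ii), as in the proof of Theorem~\ref{t:fixed}. If $\Delta>\ln\ad-\gamma$, then $\sup_{\Eta(K')}M_n\to M_\dagger<\Delta-1$ for every fixed $K'\ge1/\ad$. Near-maximizers thus leave every $\Eta(K')$, which is (iii).

\emph{Case 2: $\Delta=\infty$.} If $t_n>\kappa_n$, the supremum is infinite. Along the remaining indices, it is finite for large $n$, by Proposition~\ref{p:bounded}(i) and \eqref{eq:upper}. For every fixed $K\ge1/\ad$, the bound \eqref{eq:gap} gives
\[
S_n(t_n)-\sup_{\Eta(K)}M_n\ge\Bigl(1-\frac{C'}{t_n}\Bigr)\Delta_n-\frac{C'\ln t_n}{t_n}-C'\to\infty .
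\]
Since $\sup_{\Eta(K)}M_n\ge M_n(\ed)\to M_\dagger$, this proves (i) and (iii).
\end{proof}

\section{Proofs for Section~\ref{sec:design}}\label{app:design}

We use without further mention that $\max_{i\le n}|G_i|=O(\ln n)$ almost surely, and that $\ex\|\bX\|^r<\infty$ implies $\max_{i\le n}\|\bX_i\|=o(n^{1/r})$ almost surely.

\begin{lemma}[Cheap reweightings]\label{l:cheap}
Suppose $\|\bX_*\|/n\to0$ almost surely. There is a constant $C_0$ such that, almost surely, $\kappa_n\ge n/(2C_0\|\bX_*\|)$ for all large $n$. If $t_n\|\bX_*\|/n\to0$, then
\[
I_n(t_n)\le\frac{1+3t_n}{n}\ln(1+3t_n)+o(1).
\]
In particular, $I_n(t)\to0$ for every fixed $t$.
\end{lemma}

\begin{proof}
By Condition~\ref{c:id}, the matrix $\ex[\bX\bX^\tr\one\{\|\bX\|\le R\}]$ is positive definite for some $R$. Let $\mathbf A_n$ be its empirical version, and put
\[
\zeta_i:=\frac1n\,\bX_*^\tr\mathbf A_n^{-1}\bX_i\,\one\{\|\bX_i\|\le R\}.
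\]
For large $n$, we have $\sum_i\zeta_i\bX_i=\bX_*$ and $\max_i|\zeta_i|\le C_0\|\bX_*\|/n\le1/2$. Define
\[
n\lambda_i:=1+2t(\one\{i=*\}-\zeta_i).
\]
If $2tC_0\|\bX_*\|\le n$, then $\bl\in\Lambda_n$ and $1+t\le n\lambda_*\le1+3t$. This gives the bound on $\kappa_n$. If $t=t_n$ and $t_n\|\bX_*\|/n\to0$, then $n\lambda_j\to1$ uniformly in $j\ne*$. Hence $D(\bl)\le\lambda_*\ln(n\lambda_*)+o(1)$.
\end{proof}

\begin{lemma}[Covariate of the smallest response]\label{l:where}
Almost surely, $\bd^\tr\bX_*$ converges to the essential infimum of $\bd^\tr\bX$.
\end{lemma}

\begin{proof}
Let $\ell$ exceed the essential infimum, and let $J_n=\{i\le n:\bd^\tr\bX_i\le\ell\}$. Then $|J_n|/n$ has a positive limit. The variables $e^{-G_i}$ are unit exponential and independent of the covariates. Their maxima over $\{1,\ldots,n\}$ and over $J_n$ are therefore both asymptotic to $\ln n$, almost surely. So $\min_{J_n}G_i-\min_{i\le n}G_i\to0$. Finally,
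\[
\bd^\tr\bX_*+\min_{i\le n}\eps_i\le\ln Y_*\le\ell+\min_{J_n}\eps_i ,
\]
which gives $\limsup\bd^\tr\bX_*\le\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:moments}]
In all three cases, Condition~\ref{c:log} holds and $\|\bX_*\|/n\to0$. Part~(i) follows from Lemma~\ref{l:cheap} and Theorem~\ref{t:fixed}. In part~(ii), $t_n\|\bX_*\|/n\to0$, so Lemma~\ref{l:cheap} gives $I_n(t_n)=o(\ln t_n)$ and $\Delta_n\to-\infty$. In part~(iii), Lemma~\ref{l:cheap} gives $\liminf\kappa_n/n>0$, and Lemma~\ref{l:I}(i) gives $\Delta_n\le\theta\ln n-\ln(\theta\kappa_n)\to-\infty$. In both cases, Theorem~\ref{t:grow}(ii) applies.
\end{proof}

The next proof uses a theorem of \citet{Kesten}: if $U_1,U_2,\ldots$ are independent, identically distributed and nonnegative, with infinite mean, then $\limsup_nU_n/\sum_{j<n}U_j=\infty$ almost surely.

\begin{proof}[Proof of Theorem~\ref{t:heavy}\,(i)]
Let $v_+$ be an upper bound for $V$, and put
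\[
U_j:=v_+-V_j\ge0,\qquad A_n:=\max_{j\le n}U_j,\qquad B_n:=\sum_{j\le n}U_j-A_n .
\]
Let $\theta:=\min\{1/2,1/(2\ad)\}$, and call $n$ \emph{dominated} if $B_n\le\theta A_n$. Kesten's theorem gives $\liminf B_n/A_n=0$, so infinitely many $n$ are dominated. The limits in Steps~1 to~3 are almost sure and are taken along dominated $n$.

\emph{Step 1: the smallest response.} Since $(A_n+B_n)/n\to\infty$, we have $A_n/n\to\infty$. The largest $U_j$ exceeds all others by at least $A_n/2$, while the errors are $O(\ln n)$ and the slope is positive. So for large $n$, we have $U_*=A_n$ and $\tau_j\ge1$ for all $j\ne*$. The choice $\bb^\tr\bX_j=U_j/A_n$ in \eqref{eq:LP} gives $\kappa_n\le B_n/A_n$. Hence $\liminf\kappa_n=0$.

\emph{Step 2: a point of $\cK$ with a large likelihood.} For $\delta>0$, take $\alpha=\ad$ and $\bbeta=\bd+\delta(-v_+,1)^\tr$, so that $(\bbeta-\bd)^\tr\bX_j=-\delta U_j$. Choose $\mu\in(0,Y_*)$ such that $\varphi_*=\delta A_n+\eps_*$, which makes $u_*=0$. Since $Y_*\to0$, this parameter lies in $\cK$ for large $n$, provided $\delta$ is fixed small enough. For $j\ne*$,
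\[
u_j\ge-\ad\delta U_j-G_j,\qquad e^{u_j}\le e^{\ad\phi(1)}e^{-G_j}.
\]
By \eqref{eq:decomp} and the law of large numbers,
\[
nM_n(\bmeta)\ge\delta A_n-\ad\delta B_n-O(n)\ge\delta A_n/2-O(n).
\]

\emph{Step 3: points near $\ed$.} Let $\bmeta\in\cK$ with $\|\bmeta-\ed\|\le\delta_0:=\delta/4$. If $\mu\le0$, then $nM_n(\bmeta)\le O(n)$ by \eqref{eq:neg}. If $0<\mu<Y_*$, write
\[
\varphi_*=\xi u_*-(\bbeta-\bd)^\tr\bX_*+\eps_* .
\]
The function $\xi u+g(u)$ is bounded above, uniformly in $u$ and in $\bmeta\in\cK$. Also $\|\bX_*\|\le A_n+O(1)$. So \eqref{eq:decomp} gives
\[
nM_n(\bmeta)\le n\Phi_n+n\ln\alpha+\varphi_*+g(u_*)\le\delta A_n/4+O(n).
\]
As $A_n/n\to\infty$, the event $F_n$ occurs for all large dominated $n$, almost surely.

\emph{Step 4: the Pareto design.} Take $v_+=0$. For $i\le n$, consider the event that $U_i>n^{1/a}$ and $\sum_{j\ne i}U_j\le\theta n^{1/a}$. These $n$ events are disjoint, and each makes $n$ dominated. Their total probability is $\pr(\sum_{j<n}U_j\le\theta n^{1/a})$. The variables $n^{-1/a}\sum_{j<n}U_j$ converge in distribution to a positive stable law, whose density is positive on $(0,\infty)$. So this probability has a positive limit. By Step~3, $\liminf\pr(F_n)>0$.
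\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:heavy}\,(ii)]
By Lemma~\ref{l:where}, $V_*$ converges to the upper endpoint of the support, which is finite. Apply Lemma~\ref{l:cheap} and Theorem~\ref{t:fixed}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:heavy}\,(iii)]
Condition~\ref{c:log} holds. By the Borel--Cantelli lemma, almost surely,
\[
V_{\max}=n^{1/a_++o(1)},\qquad -V_{\min}=n^{1/a_-+o(1)} .
\]

Suppose $1/a_--1/a_+<1$. Choose $q>0$ smaller than both $\pr(V>0)$ and $\pr(V<0)$. For large $n$, we have $\bar V_n-V_{\min}\ge q|V_{\min}|$ and $V_{\max}-\bar V_n\ge qV_{\max}$. Since the slope is positive, $V_*\le V_{\min}+O(\ln n)<\bar V_n$. By \eqref{eq:scalar},
\[
1+\kappa_n\ge\frac{nqV_{\max}}{V_{\max}+|V_{\min}|}=n^{\min(1,\ 1+1/a_+-1/a_-)+o(1)} .
\]
The exponent is positive. By Lemma~\ref{l:I}(i), $I_n(t)\le t\ln n/\kappa_n\to0$, and Theorem~\ref{t:fixed} applies.

Suppose $1/a_--1/a_+>1$. Then $a_-<1$, so $U_j:=\max(-V_j,0)$ has infinite mean. Work along a subsequence on which $U_n/\sum_{j<n}U_j\to\infty$. There $V_n=V_{\min}$, and every other $V_j$ exceeds $V_n$ by at least $U_n/2$, which is of larger order than $\ln n$. Hence $*=n$ for large $n$. The choice $\bb^\tr\bX_j=(V_{\max}-V_j)/(V_{\max}-V_n)$ in \eqref{eq:LP} gives
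\[
\kappa_n\le\frac{nV_{\max}+\sum_{j<n}U_j}{U_n}\to0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:largest}]
Put $c_n:=(1+\kappa_n)/n$ and $\Ent(\bl):=-\sum_i\lambda_i\ln\lambda_i$. Let $E_n$ be the largest value of $\Ent$ among the $\bl\in\Lambda_n$ with $\lambda_*=c_n$. Then $I_n(\kappa_n)=\ln n-E_n$. Since $\kappa_n\to\infty$,
\begin{equation}\label{eq:Delta}
\Delta_n=-\ln c_n-E_n+o(1).
\end{equation}
If the weight $1-c_n$ is spread over at most $L$ indices, then
\begin{equation}\label{eq:entropy}
-\ln c_n-\Ent(\bl)\ge(1-c_n)\ln\frac{1-c_n}{Lc_n},
\end{equation}
with equality when it is spread evenly over $L$ indices.

\emph{Part~(i).} Almost surely, any $d+1$ of the $\bX_j$ are linearly independent. So a nonzero $\bb$ is orthogonal to at most $d$ of them. By Lemma~\ref{l:I}(ii), the bound \eqref{eq:entropy} applies with $L=d$. With $z=(1-c_n)/c_n$, its right side is $z(1+z)^{-1}\ln(z/d)$. From $\ln(\omega_d/d)=-1-\omega_d$ and $z\ln(z/\omega_d)\ge z-\omega_d$, we get
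\begin{equation}\label{eq:lambert}
\frac{z}{1+z}\ln\frac zd\ge-\omega_d,\qquad\text{with equality at }z=\omega_d .
\end{equation}
Thus $\liminf\Delta_n\ge-\omega_d>\ln\ad-\gamma$, and Theorem~\ref{t:grow}(iii) applies along every subsequence on which $\Delta_n$ converges.

\emph{Part~(ii).} Let $\bv_0,\ldots,\bv_d\in\R^d$ be affinely independent. Put $\pi_0:=1/(1+\omega_d)$ and $\pi_k:=(1-\pi_0)/d$ for $1\le k\le d$. With probability $\pi_k$, let $\bV$ be uniform on the ball of radius $\delta$ around $\bv_k$. Choose $\bd$ so that the linear predictor is strictly smaller at $\bv_0$ than at the other centers. For small $\delta$, the balls are disjoint, and Lemma~\ref{l:where} places $\bV_*$ in the ball around $\bv_0$ for all large $n$. Also $\bar\bV_n\to\sum_k\pi_k\bv_k$.

Take $\bV_*$ and one sample point from each other ball. For small $\delta$ and large $n$, the barycentric coordinates of $\bar\bV_n$ with respect to these points are within $O(\delta)$ of $(\pi_0,\ldots,\pi_d)$, and hence positive. So $c_n\ge\pi_0-O(\delta)$.

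For any $\bl\in\Lambda_n$, let $\bar\lambda_k$ be the total weight in the $k$th ball. Then $\|\sum_k\bar\lambda_k\bv_k-\bar\bV_n\|\le\delta$, so $\bar\lambda_k=\pi_k+O(\delta)$ for large $n$. Merging weights does not increase entropy. By \eqref{eq:Delta}, $\limsup\Delta_n$ is therefore at most a nonrandom quantity that tends, as $\delta\downarrow0$, to
\[
-\ln\pi_0-\Ent(\pi_0,\ldots,\pi_d)=(1-\pi_0)\ln\frac{1-\pi_0}{d\pi_0}=-\omega_d .
\]
The last equality is the case of equality in \eqref{eq:lambert}. Since $-\omega_d<\ln\ad-\gamma$, Theorem~\ref{t:grow}(ii) applies for small $\delta$.

\emph{Part~(iii).} By Lemma~\ref{l:where}, $V_*\to v_-$. Also $V_{\max}\to v_+$ and $\bar V_n\to\ex V\in(v_-,v_+)$. So Lemma~\ref{l:I}(iii) applies for large $n$ and gives $c_n\to c$. Let $L_n$ be the number of observations with $V_j=V_{\max}$. By \eqref{eq:Delta} and \eqref{eq:entropy},
\[
\Delta_n=(1-c_n)\ln\frac{1-c_n}{L_nc_n}+o(1).
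\]
If $V$ has no atoms, then $L_n=1$ and $\Delta_n\to\ln\alpha_c-\gamma$. If $V$ is bounded with an atom at $v_+$, then $0<c<1$ and $L_n\to\infty$, so $\Delta_n\to-\infty$. In both cases, Theorem~\ref{t:grow} gives the assertion.
\end{proof}

\end{document}
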